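# Spectral Methods for Heterogeneous Correlated Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a learning guarantee for topic models whose topic proportions follow an unknown Normalized Infinitely Divisible (NID) distribution. The guarantee of Arabshahi and Anandkumar requires the Lévy measures of all topics to be multiples of one known measure, which forces every pair of topics to be negatively correlated. We let each topic have its own unknown Lévy measure, and we need neither anchor words nor nearly pure documents. The number and length of the documents are polynomial in the number of topics, the conditioning, the inverse accuracy, and the inverse probability that a given topic is nearly absent. The running time is polynomial as well whenever an explicit heterogeneity index is bounded, as it is for all Lévy densities lying between two Gamma envelopes. The key step shows that independence lets us locate and certify the facets of the topic simplex by linear programming, so the moment tensor only has to be roughly diagonal. We also prove that longer documents and the dependence on nearly absent topics are both unavoidable.

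## 1 Introduction

A topic model describes each document of a corpus as a mixture of a few hidden word distributions, called topics. The mixing proportions are drawn afresh for every document from a prior on the simplex. The learning problem is to recover the topics from the words alone.

Latent Dirichlet Allocation (LDA) uses a Dirichlet prior. It can be learned from three words per document by decomposing a corrected moment tensor [2, 3]. Arabshahi and Anandkumar [4] extended this method to NID priors [9], which normalize independent infinitely divisible variables. Their theorem assumes *homogeneity*: the Lévy measures are $\alpha_1\nu,\dots,\alpha_k\nu$, and the correction is computed from $\nu$ and $\sum_i\alpha_i$. Under this assumption the covariance of the proportions is a multiple of a Dirichlet covariance. Positively correlated topics therefore lie outside their theorem.

Recent moment methods have concentrated on the Dirichlet prior. They treat moments of all orders and linearly dependent topics [8], an unknown concentration [12, 16], and the exact document length needed for identifiability [16]. For more general priors, polynomial time algorithms rely on extra structure such as anchor words [5], nearly pure documents [6], or faces that are filled with data points [10]. Other estimators have statistical guarantees under weaker geometric conditions [1, 7, 17], but are not known to run in polynomial time. We know of no earlier polynomial time guarantee for unknown heterogeneous NID priors and general full rank topic matrices.

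In this work we remove both homogeneity and knowledge of the prior. Theorem 1 applies to every NID prior without drift. Corollary 1 exhibits nonparametric families, allowing positive correlations, on which all resources are polynomial. Our algorithm reads longer documents than that of [4], and Theorem 2 shows that every algorithm must. For any fixed length, an LDA model has exactly the same document distribution as a model with different topics and one slightly perturbed Lévy measure.

Several ingredients are borrowed. The tilting formula for moments is standard [11, 15]. We whiten as in [3], and we use a Gaussian contraction with one unusually large coordinate as in [14]. Recovering an inverse matrix one row at a time by linear programming follows [20], and recovering a simplex from its facets follows [1, 10]. Our measure of constraint violation is a form of conditional value at risk [19], closely related to the subset smoothing of [6]. Moment matching was used for lower bounds on document length in [18]. The new parts are the erasure inequality and the facet test that it yields, the analysis of a tensor that is not diagonalizable by the usual correction, and the lower bounds within the NID class.

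Section 2 defines the model and Section 3 develops the properties of the prior. Section 4 contains the algorithm and its guarantee, and Section 5 the lower bounds. Proofs are in the Appendix.

## 2 Heterogeneous Latent NID Topic Models

Let $A=[a_1|\cdots|a_k]\in\mathbb R^{d\times k}$, with $k\ge2$, have probability vectors as columns. A document of length $N$ is generated in three steps.

1. Draw independent nonnegative infinitely divisible variables $z_1,\dots,z_k$. We assume that $Z=\sum_iz_i>0$ almost surely.
2. Set $h=z/Z$.
3. Given $h$, draw one-hot words $x_1,\dots,x_N$ independently with mean $Ah$.

We want to recover $A$, up to the order of its columns, from independent documents.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix or trilinear form, and $\circ$ for the entrywise product. We put $X^-=\max(-X,0)$. The vector $v_{-i}$ is $v$ with its $i$-th entry replaced by zero.

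## 3 Properties of Heterogeneous NID Distributions

### 3.1 Moments

By the Lévy–Khintchine formula, $\mathbb Ee^{-uz_i}=e^{-\Psi_i(u)}$, where
$$\Psi_i(u)=b_iu+\int_0^\infty(1-e^{-us})\,\nu_i(ds).$$
Here $b_i\ge0$ is the drift and $\nu_i$ is the Lévy measure. We impose no relation among the $\nu_i$. Put $\Psi=\sum_i\Psi_i$ and
$$I_r[f]=\frac1{(r-1)!}\int_0^\infty u^{r-1}e^{-\Psi(u)}f(u)\,du,$$
$$p=\mathbb Eh,\qquad \kappa_i=I_2[-\Psi_i''],\qquad \lambda_i=I_3[\Psi_i'''],\qquad \eta=\sum_i\kappa_i .$$
Let $V=\mathbb E(h-p)^{\otimes2}$ and $T=\mathbb E(h-p)^{\otimes3}$.

**Lemma 1 (Moment forms).** *Let $\bar e_j=e_j-p$ and $\bar m(u)=\sum_j\Psi_j'(u)\bar e_j$, and let $\mathrm{Sym}$ average over permutations of the modes. Then*
$$V=\sum_j\kappa_j\bar e_j^{\otimes2}+I_2[\bar m^{\otimes2}],\tag{1}$$
$$T=\sum_j\lambda_j\bar e_j^{\otimes3}-3\,\mathrm{Sym}\,I_3\Big[\sum_j\Psi_j''\,\bar e_j^{\otimes 2}\otimes\bar m\Big]+I_3[\bar m^{\otimes3}].\tag{2}$$
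*Moreover,*
$$\mathbb Ehh^\top\succeq\operatorname{diag}(\kappa),\qquad \kappa_i\le p_i,\qquad \kappa_i^2\le2p_i\lambda_i,\qquad\lambda_i\le\mathbb Eh_i^3.\tag{3}$$

Under homogeneity, $\bar m=0$ and both $\kappa$ and $\lambda$ are proportional to $p$. Expanding (1) and (2) then gives the diagonalization of [4]. It also gives $V_{ij}=-\eta p_ip_j$ for $i\ne j$.

Heterogeneous priors can have positive correlations. Let $z_1,z_2,z_3$ be exponential with means $1,1,L$. As $L\to\infty$, we have $\mathbb Eh_1h_2=\Omega(1/L)$, from the event $z_3\le1$, while $p_1p_2=O(L^{-2}\log^2L)$.

### 3.2 Two Parameters of the Prior

**Facet mass.** For $\zeta\in(0,1)$, let $t_\zeta$ solve $\mathbb E[t/(t+Z)]=\zeta$, and define
$$\rho(\zeta)=\min_i\mathbb P(z_i\le t_\zeta).$$
This is the probability that a given topic is negligible at level $\zeta$. It is positive for every $\zeta$ when there is no drift. It concerns the absence of one topic, whereas a nearly pure document needs $k-1$ topics to be absent together. For the uniform prior on the simplex, $\rho(\zeta)\ge\zeta/2$, but $\mathbb P(h_i\ge1/2)=2^{1-k}$.

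**Heterogeneity index.** Suppose that all $\kappa_i>0$. Let $K$ be the smallest number $K\ge2$ such that, for all $i,j,l$,
$$\begin{gathered}\eta p_i/K\le\kappa_i\le K\eta p_i,\qquad \mathbb Eh_i^3\le K\eta^2p_i,\qquad |V_{ij}-\kappa_i\delta_{ij}|\le K\eta p_ip_j,\\ |T_{ijl}-\lambda_i\delta_{ij}\delta_{il}|\le K\eta^2p_ip_jp_l\Big(1+\frac{\delta_{ij}}{p_i}+\frac{\delta_{jl}}{p_j}+\frac{\delta_{li}}{p_l}\Big).\end{gathered}\tag{4}$$
The index compares the sizes of the moments with the Dirichlet pattern, and leaves the signs of the off-diagonal entries free. It is always finite, since $K\le2(\min_i\kappa_i)^{-5}$. For $\mathrm{Dir}(\alpha)$ it is at most $(2+\max_i\alpha_i)^2$.

### 3.3 Linear Functions of the Proportions

**Lemma 2 (Anti-concentration).** *With $\beta=1/(6K^3)$, every $v\in\mathbb R^k$ satisfies $\mathbb E|\langle v,h\rangle|\ge\beta\,|p\circ v|$.*

For $\Lambda\ge1$, we measure the violation of the inequality $\langle v,h\rangle\ge0$ by
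$$R_\Lambda(v)=\min_{s\ge0}\big\{s+\Lambda\,\mathbb E(\langle v,h\rangle+s)^-\big\}.\tag{5}$$
This quantity is positively homogeneous in $v$ and increases with $\Lambda$. It vanishes when $v\ge0$, and $R_1(v)=\mathbb E\langle v,h\rangle^-$. The next lemma says that a nearly valid inequality stays nearly valid when any one coefficient is erased.

**Lemma 3 (Erasure).** *Let $\theta\in(0,1)$, $0<\tau\le\min_ip_i$ and $0<\rho\le\rho(\tau\theta^2/4)$. Put $\Gamma=1/\rho+2/\tau$. Then, for all $v$, $i$ and $\Lambda\ge1$,*
$$R_\Lambda(v_{-i})\le R_{\Gamma\Lambda}(v)+2\theta|v|_\infty .$$

## 4 Learning Heterogeneous NID Topic Models

### 4.1 Guarantees

**Assumption 1.** *The smallest singular value of $A$ is at least $\sigma>0$, and $\kappa_i\ge\tau>0$ for every $i$.*

Such $\sigma$ and $\tau$ exist exactly when the topics are linearly independent and no $\nu_i$ is zero. Put $B=k/(\sigma\tau)$.

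**Theorem 1 (Learning without homogeneity).** *There is an absolute constant $c$ with the following property. Consider any NID topic model satisfying Assumption 1. Let $\varepsilon,\delta\in(0,1/2)$ and $0<\rho\le\rho\big((\varepsilon/B)^c\big)$. Suppose that we observe $2n$ documents of length $N$, where*
$$N\ge\Big(\frac B{\varepsilon\rho}\Big)^c,\qquad n\ge\Big(\frac B{\varepsilon\rho}\Big)^c\log\frac1\delta .$$
*With probability at least $1-\delta$ over the corpus, the following hold.*

1. *Algorithm 1 halts almost surely, and its output satisfies $\max_i|\hat a_i-a_{\pi(i)}|\le\varepsilon$ for some permutation $\pi$.*
2. *Its expected number of rounds is at most $B^c\min\{\exp(K^c),\,K^{ck}\}$.*

*Each round uses $O(1)$ eigendecompositions and $2k+1$ linear programs of size polynomial in $n$ and $k$.*

**Remark 1: the role of $K$.** The bounds on $n$ and $N$ depend on neither $K$ nor $d$, and the algorithm is not told $K$. The number of rounds is polynomial in $B$ if $K$ is bounded. If $k$ is fixed, it is polynomial in $B$ for every prior.

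**Corollary 1 (Fully polynomial learning).** *Suppose that the prior belongs to one of the following families.*

*(a) Finite dictionary. $\Psi_i=\sum_{s=1}^q\alpha_{is}\Phi_s$, where $\alpha_{is}\ge0$ and $\sum_i\alpha_{is}=1$. The $\Phi_s$ are fixed Laplace exponents with nonzero Lévy measures, and $\sum_s\Phi_s(u)\asymp\log u$ as $u\to\infty$.*

*(b) Gamma envelope. There is no drift, and $\nu_i$ has an arbitrary density satisfying*
$$\frac{\alpha_i}{C}\,\frac{e^{-Cs}}s\le\nu_i(s)\le C\alpha_i\,\frac{e^{-s/C}}s,$$
*where $C\ge1$ is fixed, $0<\alpha_i\le C$, and $\alpha_0=\sum_i\alpha_i\ge1$.*

*Then $K$ is bounded uniformly in $k$ and the weights $\alpha$. The document length, number of documents and expected running time in Theorem 1 are polynomial in $d$, $k$, $1/\sigma$, $1/\min_ip_i$, $1/\varepsilon$ and $\log(1/\delta)$. The polynomial depends only on the dictionary or on $C$.*

Family (b) contains the positively correlated example of Section 3.1. It also contains priors under which nearly pure documents are exponentially rare in $k$.

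**Remark 2: dependent weights.** The proof uses the prior only through (3), (4) and Lemmas 2 and 3. These extend to a mixture of NID priors, each satisfying the bounds involving $\tau$ and $\rho$, if $I_r$, $\kappa$ and $\lambda$ are averaged over the components. Indeed, the proofs of (3) and Lemma 2 are unchanged, and inequality (8) below is linear in the prior.

For example, let $z_i=\omega_i\cdot\mathrm{Gamma}(\alpha_i,1)$ with $1\le\alpha_0\le C$, where $\omega\in[1/C,C]^k$ is independent of the Gamma variables and has an *arbitrary* joint law. Every component has $p_i\asymp\alpha_i$ and satisfies the bounds (12) below. Hence so does the mixture, and the conclusion of Corollary 1 holds for it.

### 4.2 The Algorithm

**Algorithm 1 (Parameter learning).** The input is the corpus and $k,\sigma,\tau,\rho,\varepsilon$. Set $\Gamma=1/\rho+2/\tau$ and $\theta=(\varepsilon/B)^{c_0}$, where $c_0$ is a large absolute constant.

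1. **Reduce the dimension.** Let $\bar x$ be the word frequency vector of a document. Let $Q\in\mathbb R^{d\times k}$ hold the top $k$ orthonormal eigenvectors of the average of $\bar x\bar x^\top$ over the first $n$ documents. For the other $n$ documents put $y=Q^\top\bar x$, and write $\hat{\mathbb E}$ for their average. Define
$$\hat\mu=\hat{\mathbb E}y,\qquad \hat R_\Lambda(w)=\min_{s\ge0}\big\{s+\Lambda\,\hat{\mathbb E}(\langle w,y\rangle+s)^-\big\}.$$

2. **Repeat the following round until $k$ vectors are stored.**

   (a) *Propose.* Draw $\eta'$ uniformly from $\{2^{-j}:0\le j\le\lceil\log_2(1/\tau)\rceil\}$, and set
   $$\hat M=\hat{\mathbb E}(y-\hat\mu)(y-\hat\mu)^\top+\eta'\hat\mu\hat\mu^\top .$$
   Let $\hat P$ project onto the orthogonal complement of $\{\hat M^{1/2}w:w\text{ stored}\}$, and put $\tilde y=\hat P\hat M^{-1/2}(y-\hat\mu)$. Draw $\xi\sim\mathcal N(0,I_k)$. With probability $1/2$, let $x=\hat P\xi/|\hat P\xi|$. Otherwise let $x$ be a top unit eigenvector of $\hat{\mathbb E}[\langle\xi,\tilde y\rangle\tilde y\tilde y^\top]$, with a random sign. Put $g=\hat M^{1/2}x$.

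   (b) *Optimize.* Find $w$ maximizing $\langle w,g\rangle$ subject to
   $$\langle w,\hat\mu\rangle=1,\qquad\hat R_{\Gamma^2}(w)\le\theta,\qquad|w|_\infty\le2B.\tag{6}$$

   (c) *Test.* Call $w'$ admissible if $|w'|_\infty\le B^3$, $\hat R_\Gamma(w')\le\theta^{2/3}$ and $\hat R_\Gamma(w-w')\le\theta^{2/3}$. Accept $w$ if every admissible $w'$ satisfies $|w'-\langle w',\hat\mu\rangle w|_\infty\le\theta^{1/2}$. Store an accepted $w$ if its distance from every stored vector exceeds $1/2$.

3. **Recover the topics.** Let $U$ have the stored vectors as rows, and put $\hat p=(U\,\hat{\mathbb E}[yy^\top]\,U^\top)^{-1}\mathbf 1$. Return $\hat A=QU^{-1}\operatorname{diag}(\hat p)^{-1}$.

An upper bound on $\hat R_\Lambda$ is a system of linear constraints in $n+1$ auxiliary variables. Thus step (b) is one linear program, and step (c) is $2k$ linear programs.

**Overview of the proof of Theorem 1.** The facets of the simplex are the inequalities $h_i\ge0$. A sample of polynomial size may satisfy many other inequalities, because it need not approach the vertices. By Lemma 3, each such inequality $v$ splits into two nearly valid ones, $v_je_j$ and $v_{-j}$. Step (c) accepts only inequalities that have no nontrivial splitting, so it accepts only facets. Lemmas 2 and 3 also show that step (b) returns a facet to high precision when $g$ points only roughly towards the opposite vertex. Finally, the heterogeneous terms in (1) and (2) perturb the whitened tensor by a relative amount $K^{O(1)}/\sqrt r$ when $r$ facets remain. The spectral proposal therefore works for large $r$, and a random direction works for small $r$.

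## 5 Lower Bounds

For a known homogeneous prior, the method of [4] needs three words per document and no bound on $\rho$. Neither feature can be kept in general.

Fix $k\ge2$ and a matrix $A$ with independent columns. Let $A^\varepsilon$ have columns $a_1$ and $(a_j+\varepsilon a_1)/(1+\varepsilon)$ for $j\ge2$. For small $\varepsilon$, its distance from every column permutation of $A$ is $\Omega(\varepsilon)$. In all the priors below, $z_j\sim\mathrm{Gamma}(\alpha_j,1)$ for $j\ge2$, and only the law of $z_1$ varies. In (b) and (c) we fix $\alpha_2,\dots,\alpha_k$ with sum $1$.

**Theorem 2 (The cost of heterogeneity).**

*(a) For every $\alpha$, every $N$ and all sufficiently small $\varepsilon$, LDA with parameters $(A,\alpha)$ has the same distribution of $N$-word documents as an NID model with topics $A^\varepsilon$. The Lévy density of $z_1$ in that model is within a factor $1+o(1)$ of $\alpha_1e^{-s}/s$ as $\varepsilon\to0$.*

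*(b) For every $m\ge1$ and all sufficiently small $\varepsilon$, there are NID models with topics $A$ and $A^\varepsilon$ whose $N$-word distributions are within total variation $C_m(N\varepsilon)^m$ for all $N$. Both have $\min_i\kappa_i\ge\tau_0$ and $\rho(\zeta)\ge\zeta^{C_0}$ for $\zeta\le1/2$, where $\tau_0,C_0>0$ do not depend on $m$ or $\varepsilon$.*

*(c) For any Laplace exponent $\Psi_1$, consider the model with topics $A$ and exponent $\Psi_1(u)$, and the model with topics $A^\varepsilon$ and exponent $\Psi_1\big(u/(1+\varepsilon+\varepsilon u)\big)$. For all $N$, their $N$-word distributions are within total variation $e^{-\Psi_1(1/\varepsilon)}$.*

Distinguishing two distributions at total variation distance $t$ with success probability $2/3$ takes at least $1/(3t)$ samples. Part (a) therefore rules out every fixed document length. Part (b) shows that, for any fixed $a<1$, documents of length $\varepsilon^{-a}$ require a superpolynomial number of samples. This happens on a class where Theorem 1 is fully polynomial. Part (c) with $\Psi_1(u)=\sqrt u$ gives a lower bound of $\frac13\exp(\varepsilon^{-1/2})$ documents of any length, although $B$ stays bounded. So the dependence on $\rho$ cannot be dropped.

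## 6 Conclusion

NID topic models can be learned without homogeneity and without knowing the Lévy measures. The costs are longer documents and a dependence on the mass near the facets, and both are necessary. We have not optimized the exponents or tested the algorithm on data. We leave open whether the factor $\exp(K^c)$ in the running time can be made polynomial.

## Appendix

### Proof of Lemma 1

For $u>0$, let $\mathbb E_u$ be expectation under the tilted law with density $e^{\Psi(u)-uZ}$. Under this law the $z_i$ are independent, and their first three cumulants are $\Psi_i'$, $-\Psi_i''$ and $\Psi_i'''$. All three are nonnegative. Since $Z^{-r}=\frac1{(r-1)!}\int_0^\infty u^{r-1}e^{-uZ}du$, every continuous $f$ that is positively homogeneous of degree $r$ satisfies
$$\mathbb Ef(h)=I_r[\mathbb E_uf(z)].\tag{7}$$
Apply this to the tensor powers of $h-p=\sum_jh_j\bar e_j$ and expand moments in cumulants. This gives (1) and (2).

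With $m=(\Psi_i')_i$, the same formula gives
$$p=I_1[m],\qquad \mathbb Ehh^\top=\operatorname{diag}(\kappa)+I_2[mm^\top],\qquad \mathbb Eh_i^3=I_3\big[\Psi_i'''+3m_i|\Psi_i''|+m_i^3\big].$$
In particular $\kappa_i\le\mathbb Eh_i^2\le p_i$ and $\lambda_i\le\mathbb Eh_i^3$. Cauchy–Schwarz with respect to $\nu_i$ gives $(\Psi_i'')^2\le\Psi_i'\Psi_i'''$. Cauchy–Schwarz in $u$ then gives $\kappa_i^2\le2p_i\lambda_i$. ∎

### Proof of Lemma 2

Let $z'$ be an independent copy of $z$ under the tilted law, and put $d_j(u)=\mathbb E_u|z_j-m_j|$. Khintchine's inequality states that $\mathbb E|\sum_j\pm t_j|\ge|t|/\sqrt2$ for independent uniform signs [21]. Together with Jensen's inequality, it gives
$$\mathbb E_u|\langle v,z\rangle|\ge\tfrac12\mathbb E_u|\langle v,z-z'\rangle|\ge\tfrac1{2\sqrt2}\mathbb E_u|v\circ(z-z')|\ge\tfrac1{2\sqrt2}|v\circ d(u)|.$$
By (7) and the triangle inequality, $\mathbb E|\langle v,h\rangle|\ge|v\circ I_1[d]|/(2\sqrt2)$.

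Since $(z_j-m_j)^-\le m_j$, we have
$$\mathbb E_u|z_j-m_j|^3\le\Psi_j'''+2m_j|\Psi_j''|\le\mathbb E_uz_j^3 .$$
Cauchy–Schwarz gives $(\Psi_j'')^2\le d_j\,\mathbb E_uz_j^3$, and then $\kappa_j^2\le2I_1[d_j]\,\mathbb Eh_j^3$. By (4), $I_1[d_j]\ge p_j/(2K^3)$. ∎

### Proof of Lemma 3

We may assume $|v|_\infty=1$. Let $\varphi(t)=\mathbb E[t/(t+Z)]$, and choose $t$ with $\varphi(t)=\tau\theta^2/4$. Then $\mathbb P(z_i\le t)\ge\rho$.

Put $t'=t/\theta^2$. Concavity gives $\varphi(t')\le\tau/4$. If $z_j\le t'$, then $h_j\le2t'/(t'+Z)$. Hence $p_j\le\mathbb P(z_j>t')+2\varphi(t')$, and so $\mathbb P(z_j>t')\ge\tau/2$ for every $j$.

We claim that, for $s\ge0$,
$$\mathbb P(\langle v_{-i},h\rangle<-s-2\theta)\le\Gamma\,\mathbb P(\langle v,h\rangle<-s).\tag{8}$$
Let $\mathcal E$ be the event on the left. If it is nonempty, then $s<1$ and $v_j<-s-2\theta$ for some $j$.

First form $z'$ from $z$ by resampling coordinate $i$ independently. On $\mathcal E\cap\{Z\ge t/\theta\}\cap\{z_i'\le t\}$,
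$$\langle v+s\mathbf 1,z'\rangle\le\langle v_{-i},z\rangle+sZ+2t<-2\theta Z+2t\le0 .$$
Since $z'$ has the law of $z$, we get $\rho\,\mathbb P(\mathcal E,\,Z\ge t/\theta)\le\mathbb P(\langle v,h\rangle<-s)$.

Now resample coordinate $j$ instead. On $\{Z<t/\theta\}\cap\{z_j'>t'\}$,
$$\langle v+s\mathbf 1,z'\rangle<-2\theta t'+2Z<0 .$$
Thus $(\tau/2)\,\mathbb P(Z<t/\theta)\le\mathbb P(\langle v,h\rangle<-s)$. The two bounds prove (8).

Integrating (8) over $s\ge s_0$ gives
$$\mathbb E(\langle v_{-i},h\rangle+s_0+2\theta)^-\le\Gamma\,\mathbb E(\langle v,h\rangle+s_0)^- .$$
The lemma follows from (5). ∎

### Proof of Theorem 1

We write $O_B(t)$ for a quantity of norm at most $B^{O(1)}t$, and $O_K(t)$ for one of norm at most $K^{O(1)}t$. The exponents are absolute and do not depend on $c_0$. Since $\sigma\le1$ and $\tau\le1/k$, we have $B\ge k^2$. Also $K\le2\tau^{-5}\le B^5$.

We take $c_0$ so large that $O_B(\theta^a)\le\theta^{a'}$ for the finitely many pairs $a>a'$ used below. We then take $c$ large in terms of $c_0$. In particular $(\varepsilon/B)^c\le\tau\theta^2/4$, so Lemma 3 applies.

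**Step 1: sampling error.** Put $\omega=N^{-1/2}+\sqrt{\log(1/\delta)/n}$. The vectors $\bar x$ and $Ah$ lie in the unit ball, and $\mathbb E|\bar x-Ah|\le N^{-1/2}$. An average of $n$ independent vectors of norm at most one deviates from its mean by at most $n^{-1/2}$ in expectation. The bounded differences inequality turns this into a high probability bound. Hence, with probability $1-\delta/2$, the matrix defining $Q$ is within $O(\omega)$ of
$$X=A\,\mathbb E[hh^\top]A^\top\succeq\tau AA^\top .$$
As $X$ has rank $k$, Weyl's inequality gives
$$\tau\|(I-QQ^\top)A\|^2\le\|(I-QQ^\top)X(I-QQ^\top)\|=O(\omega).$$

Condition on $Q$ and put $H=Q^\top A$. With probability $1-\delta/4$, the first three empirical moments of $y$ are likewise within $O(\omega)$ of those of $Hh$. By symmetrization, the contraction principle [13] and bounded differences, with probability $1-\delta/4$,
$$\sup_{|w|\le1,\ 0\le s\le1}\big|\hat{\mathbb E}(\langle w,y\rangle+s)^--\mathbb E(\langle w,Hh\rangle+s)^-\big|=O(\omega).$$
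For $|w|\le1$, the minima defining $\hat R_\Lambda(w)$ and $R_\Lambda(H^\top w)$ are attained in $[0,1]$.

By the choice of $N$ and $n$, we may therefore fix a corpus for which $\|(I-QQ^\top)A\|$ and the moment errors are at most $\theta^2$, and
$$|\hat R_\Lambda(w)-R_\Lambda(H^\top w)|\le\theta^2|w|\qquad\text{for all }w\text{ and all }1\le\Lambda\le\Gamma^2.\tag{9}$$
The singular values of $H$ lie in $[\sigma/2,\sqrt k]$, and its columns have norm at most one.

The target vectors are $w_i=H^{-\top}e_i/p_i$. They satisfy $|w_i|\le B$ and $|\langle w_i,\hat\mu\rangle-1|\le\theta$. By (9), $w_i/\langle w_i,\hat\mu\rangle$ is feasible for (6). For $i\ne j$ we have $\langle w_i-w_j,He_i\rangle=1/p_i$, so $|w_i-w_j|\ge1$.

If $w$ is feasible and $v=H^\top w$, then $v=O_B(1)$. By (9) and Lemma 3,
$$|\langle v,p\rangle-1|\le\theta,\qquad R_\Gamma(v_{-j})=O_B(\theta)\quad\text{for every }j.\tag{10}$$

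**Step 2: the test recognizes facets.** *Every accepted $w$ equals $w_j+O_B(\theta^{1/2})$ for some $j$. Every feasible $w=w_i+O_B(\theta)$ is accepted.*

For the first claim, (10) gives a $j$ with $v_jp_j\ge1/(2k)$. Put $w'=v_jp_jw_j$. Then $|w'|\le2B^2\sqrt k\le B^3$, and
$$H^\top w'=v_je_j\ge0,\qquad H^\top(w-w')=v_{-j}.$$
By (9) and (10), $w'$ is admissible. Acceptance gives $|w_j-\langle w_j,\hat\mu\rangle w|_\infty\le2k\theta^{1/2}$, which proves the claim.

For the second claim, let $w'$ be admissible and put $v'=H^\top w'$. By (9) and Lemma 3 with $\Lambda=1$, both $\mathbb E\langle v'_{-i},h\rangle^-$ and $\mathbb E\langle v_{-i}-v'_{-i},h\rangle^-$ are $O_B(\theta^{2/3})$. Since $v_{-i}=O_B(\theta)$, it follows that $\mathbb E|\langle v'_{-i},h\rangle|=O_B(\theta^{2/3})$. Lemma 2 gives $v'_{-i}=O_B(\theta^{2/3})$. So $w'=aw_i+O_B(\theta^{2/3})$ for a scalar $a=O_B(1)$. Hence $w'-\langle w',\hat\mu\rangle w=O_B(\theta^{2/3})$, and $w$ is accepted.

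**Step 3: a rough direction suffices.** *Suppose that $H^{-1}g$ is a positive multiple of $p\circ(e_i+\ell)$, where $\ell_i=0$ and $|\ell|\le\beta/2$. Then step (b) returns $w=w_i+O_B(\theta)$.*

Comparison with the feasible point $w_i/\langle w_i,\hat\mu\rangle$ gives $v_ip_i+\langle p\circ v_{-i},\ell\rangle\ge1-\theta$. By (10), $v_ip_i+\langle v_{-i},p\rangle\le1+\theta$. Put $X=\langle v_{-i},h\rangle$. Subtracting and using Lemma 2, we get
$$\mathbb EX\le\tfrac\beta2|p\circ v_{-i}|+2\theta\le\tfrac12\mathbb E|X|+2\theta .$$
On the other hand, $\mathbb E|X|=\mathbb EX+2\mathbb EX^-$, and $\mathbb EX^-=O_B(\theta)$ by (10). So $\mathbb E|X|=O_B(\theta)$. Lemma 2 gives $v_{-i}=O_B(\theta)$, and (10) gives $v_ip_i=1+O_B(\theta)$.

**Step 4: the whitened tensor.** Suppose that the stored vectors are $w_j+O_B(\theta^{1/2})$ for $j\in S$. Let $J=[k]\setminus S$ and $r=|J|\ge1$. Since $\tau\le\eta\le1$, we have $\eta/2<\eta'\le\eta$ with probability $B^{-O(1)}$. Condition on this.

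In Steps 4 and 5 we analyze step (a) with the exact moments of $Hh$ and the exact vectors $w_j$. An invertible linear change of coordinates changes the whitened vectors by an orthogonal map, and the law of $\xi$ is invariant under such maps. We may therefore work in the coordinates $h_j/\sqrt{\kappa_j}$. Write $M$ and $P$ for the exact matrices in these coordinates. Put $s_j=\sqrt{p_j}$, so that $|s|=1$.

For any $v$, let $t=\langle v,p\rangle$. By (3),
$$v^\top(V+\eta'pp^\top)v=\mathbb E\langle v-t\mathbf 1,h\rangle^2+\eta't^2\ge\sum_j\kappa_j\Big((v_j-t)^2+\frac{t^2}2\Big)\ge\frac14\sum_j\kappa_jv_j^2 .$$
Thus $M\succeq I/4$. By (4), $(M-I)_{jl}=O_K(s_js_l)$. Consequently,
$$\|M\|=O_K(1),\qquad(M^{-1}-I)e_j=-M^{-1}(M-I)e_j=O_K(s_j).$$

Let $\iota:\mathbb R^J\to\mathbb R^k$ be the inclusion. The range of $P$ is that of $M^{-1/2}\iota$. Put
$$Y=(\iota^\top M^{-1}\iota)^{1/2},\qquad \mathsf O=M^{-1/2}\iota Y^{-1}.$$
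The columns $o_j$ of $\mathsf O$, for $j\in J$, form an orthonormal basis of this range. Put $o_j=0$ for $j\in S$. The whitening map is $W=PM^{-1/2}=\mathsf OY^{-1}\iota^\top M^{-1}$.

We claim that $f_j:=We_j-o_j=O_K(s_j)$ for every $j$. For $j\in S$, we have $f_j=\mathsf OY^{-1}\iota^\top(M^{-1}-I)e_j$, and $\|Y^{-1}\|\le\|M\|^{1/2}$. For $j\in J$,
$$|f_j|=|(Y-I)e_j|\le|(Y^2-I)e_j|\le|(M^{-1}-I)e_j| .$$
This proves the claim.

Put $\gamma_j=\lambda_j\kappa_j^{-3/2}$. By (3) and (4), $\gamma_j$ is within a factor $K^{O(1)}$ of $\sqrt\eta/s_j$. In the present coordinates the third central moment is $\sum_j\gamma_je_j^{\otimes3}+E_0$, where (4) gives
$$|(E_0)_{ijl}|\le O_K(\sqrt\eta)\,(s_is_js_l+\delta_{ij}s_l+\delta_{jl}s_i+\delta_{li}s_j).$$
Each of the four patterns has operator norm at most one, so $\|E_0\|=O_K(\sqrt\eta)$. Also $\|W\|\le2$.

Next expand $\sum_j\gamma_j[(o_j+f_j)^{\otimes3}-o_j^{\otimes3}]$ and evaluate it on unit vectors. The terms with one, two and three factors $f_j$ are bounded by $O_K(\sqrt\eta)$ times sums of the respective forms
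$$\sum_j|\langle o_j,a\rangle\langle o_j,b\rangle|,\qquad\sum_js_j|\langle o_j,a\rangle|,\qquad\sum_js_j^2 ,$$
with $a,b$ unit vectors. Each sum is at most one. So the third moment of $\tilde y$ is $\sum_{j\in J}\gamma_jo_j^{\otimes3}+E$, where $\|E\|=O_K(\sqrt\eta)$ and $E$ is supported on the range of $P$.

Choose $i\in J$ with $\gamma_i$ largest. Then $s_i=O_K(s_j)$ for all $j\in J$, and so $s_i=O_K(r^{-1/2})$. Let $x_*=We_i/|We_i|$, and note that $We_i=M^{-1/2}e_i$. We have shown that, for some $D=K^{O(1)}\ge1$,
$$\|E\|\le D\gamma_i/\sqrt r,\qquad|x_*-o_i|\le D/\sqrt r.\tag{11}$$

**Step 5: the proposal succeeds often enough.** Suppose that $x$ is in the range of $P$ and $|x-x_*|\le\chi$, for a sufficiently small $\chi=K^{-O(1)}$. Then $M^{1/2}x$ is supported on $J$. It is a positive multiple of $e_i+f$, where $f_i=0$ and $f=O_K(\chi)$. In the coordinates $h_j$ this direction is $p\circ(e_i+\ell)$, where
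$$\ell_j=f_j\,\frac{p_i}{p_j}\sqrt{\frac{\kappa_j}{\kappa_i}}=O_K\Big(\frac{s_i}{s_j}|f_j|\Big)=O_K(|f_j|)\qquad(j\in J),$$
and $\ell_j=0$ for $j\in S$. Fix $\chi=K^{-O(1)}\le1$ so that $|\ell|\le\beta/4$, and put $\Delta=16D/\chi$. We bound the probability that $|x-x_*|\le\chi$ for each kind of proposal.

*Random direction.* The unit sphere of $\mathbb R^r$ has a $\chi$-net of size at most $(3/\chi)^r$, so the probability is at least $(\chi/3)^r$. Independently of the direction, $|P\xi|\ge1/2$ and $|\xi|\le8\sqrt k$ hold together with probability at least $1/2$. The bound $(\chi/3)^r$ is always at least $K^{-O(k)}$. It is at least $\exp(-K^{O(1)})$ when $r\le(\Delta+1)^2$.

*Top eigenvector.* Suppose that $r>(\Delta+1)^2$. Let $\xi_j=\langle\xi,o_j\rangle$ and $L=\sqrt{2\log(8r)}\le\sqrt r$. Consider the event
$$L+\Delta\le\xi_i\le L+\Delta+1,\qquad\max_{j\ne i}|\xi_j|\le L,\qquad\sum_{j\ne i}\xi_j^2\le9r,\qquad|(I-P)\xi|^2\le9k .$$
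The last three conditions are independent of the first, and fail with total probability at most $\frac14+\frac19+\frac19<\frac12$. The first has probability at least $(2\pi)^{-1/2}(8r)^{-2}e^{-(\Delta+1)^2}$.

On this event, $|P\xi|\le5\sqrt r$ and $|\xi|\le8\sqrt k$. The matrix $\sum_j\gamma_j\xi_jo_jo_j^\top$ has top eigenvector $o_i$, with eigengap at least $\gamma_i\Delta$. By (11), the perturbation $E(\xi,\cdot,\cdot)$ has norm at most $5D\gamma_i$. So the perturbed matrix has a positive top eigenvalue with gap at least $\gamma_i$, and its top eigenvector $x$ lies in the range of $P$.

The Davis–Kahan theorem, in the form of [22], bounds the change in a top unit eigenvector, up to sign, by $2^{3/2}$ times the norm of the perturbation divided by the original gap. For the correct sign,
$$|x-x_*|\le15D/\Delta+D/\sqrt r\le\chi .$$

**Step 6: conclusion.** We return to the empirical quantities and the coordinates of $y$. The exact version of $\hat M$, and the matrix with rows $w_j$ for $j\in S$, have singular values between $B^{-O(1)}$ and $B^{O(1)}$. Hence $\hat M^{\pm1/2}$, $\hat P$ and the third moment of $\tilde y$ differ from their exact versions by $O_B(\theta^{1/2})$.

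On the events of Step 5, $|\xi|\le8\sqrt k$, and either $|P\xi|\ge1/2$ or the eigengap is at least $\gamma_i\ge B^{-O(1)}$. So $x$ and $H^{-1}g$ also change by $O_B(\theta^{1/2})$. The $i$-th entry of the exact $H^{-1}g$ is at least $B^{-O(1)}$, so $\ell$ changes by $O_B(\theta^{1/2})\le\beta/4$.

By Steps 3 and 2, the round then finds and accepts $w_i+O_B(\theta)$. This vector is stored because $i\notin S$. Whatever happened before, each round therefore stores a new vector with probability at least
$$B^{-O(1)}\max\{\exp(-K^{O(1)}),\,K^{-O(k)}\}.$$
This proves termination and the bound on the number of rounds.

By Step 2 and the separation of the $w_j$, the stored vectors always approximate distinct targets. After reordering, $U=\operatorname{diag}(p)^{-1}H^{-1}+O_B(\theta^{1/2})$. So $U\hat{\mathbb E}[yy^\top]U^\top$ is within $O_B(\theta^{1/2})$ of
$$\operatorname{diag}(p)^{-1}\,\mathbb E[hh^\top]\operatorname{diag}(p)^{-1}\succeq\tau I .$$
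This matrix maps $p$ to $\mathbf 1$. Hence $\hat p=p+O_B(\theta^{1/2})$ and $\hat A=QH+O_B(\theta^{1/2})=A+O_B(\theta^{1/2})$. The error is at most $\varepsilon$. ∎

### Proof of Corollary 1

Implied constants depend only on the dictionary or on $C$.

**Facet mass.** In both families there is an $a\in(0,1/2]$ such that $\Psi(u)\ge a\log u$ and $\Psi_i(u)\le a^{-1}\log u$ for $u\ge2$. For $t\le1/2$,
$$\mathbb E\frac t{t+Z}=\int_0^\infty te^{-tu-\Psi(u)}du\le4t^a,\qquad \mathbb P(z_i\le t)\ge e^{-\Psi_i(t^{-2})}-e^{-1/t}\ge t^{2/a}-e^{-1/t}.$$
These bounds and monotonicity give $\rho(\zeta)\ge\zeta^{O(1)}$ for $\zeta\le1/2$.

**A criterion for bounded $K$.** Suppose that $\kappa_i\asymp p_i$ and $|\Psi_i^{(r)}|=O(p_i|\Psi^{(r)}|)$ for $r=1,2,3$. The identities $I_r[\mathbb E_uZ^r]=1$ show that $I_2[(\Psi')^2]$, $I_3[\Psi'|\Psi''|]$ and $I_3[(\Psi')^3]$ are at most one. By (7),
$$\begin{gathered}\kappa_i\asymp p_i,\qquad \mathbb Eh_ih_j=\kappa_i\delta_{ij}+O(p_ip_j),\\ \mathbb Eh_ih_jh_l=\lambda_i\delta_{ij}\delta_{il}+O\big(p_ip_jp_l+\delta_{ij}p_ip_l+\delta_{jl}p_jp_i+\delta_{li}p_lp_j\big).\end{gathered}\tag{12}$$
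Centering preserves the form of these error terms. Since $\eta\asymp1$ and $\mathbb Eh_i^3\le p_i$, the bounds (12) imply $K=O(1)$.

**Family (a).** Put $\alpha_i=\sum_s\alpha_{is}$. The exponent $\Psi=\sum_s\Phi_s$ is fixed, so $p_i$ and $\kappa_i$ are linear combinations of the $\alpha_{is}$ with fixed positive coefficients. Thus $p_i\asymp\kappa_i\asymp\alpha_i$. Also $|\Psi_i^{(r)}|\le\alpha_i|\Psi^{(r)}|$, so the criterion applies.

**Family (b).** Here $|\Psi_i^{(r)}(u)|\asymp\alpha_i(1+u)^{-r}$ for $r=1,2,3$. Hence $p_i\asymp\alpha_i/\alpha_0$ and $\kappa_i\asymp\eta p_i$. Integrating over $u\le1/\alpha_0$ gives $\eta=\Omega(1/\alpha_0)$. If $\alpha_0\le12C^2$, the criterion applies.

Otherwise, $\Psi(u)\ge\alpha_0C^{-2}\log(1+u)$ gives
$$\int_0^\infty u^{r-1}e^{-\Psi(u)}du=O(\alpha_0^{-r})\qquad(1\le r\le6).\tag{13}$$
It follows that $\eta\asymp1/\alpha_0$. Since $\alpha_i\le C$, it also follows that $\lambda_i\le\mathbb Eh_i^3=O(\alpha_i/\alpha_0^3)=O(\eta^2p_i)$.

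The function $\Psi_i'/\Psi'$ has derivative $O(p_i)$. Its mean under the probability density $\Psi'e^{-\Psi}$ is $p_i$, and the mean of $u$ under that density is $O(1/\alpha_0)$. Therefore
$$\bar m_i(u)=\Psi_i'(u)-p_i\Psi'(u)=O\big(p_i(1+\alpha_0u)\big).$$
The $(i,j)$ entry of $\sum_l\Psi_l''\bar e_l^{\otimes2}$ is $O(\alpha_0(\delta_{ij}p_i+p_ip_j))$. By (13), the three integral terms in (1) and (2), before symmetrization, have entries
$$O(\eta^2p_ip_j),\qquad O\big(\eta^2(\delta_{ij}p_i+p_ip_j)p_l\big),\qquad O(\eta^3p_ip_jp_l).$$
In the remaining sums, expand $\bar e_j=e_j-p$ and use $\kappa_j=O(\eta p_j)$ and $\lambda_j=O(\eta^2p_j)$. This proves (4) with $K=O(1)$.

In both families we may take $\tau=\Omega(\min_ip_i/k)$, and Theorem 1 applies. ∎

### Proof of Theorem 2

Put $G=\sum_{j\ge2}z_j$, $\bar a=\sum_{j\ge2}z_ja_j/G$ and $X=z_1/G$. Normalized Gamma variables of equal scale are independent of their sum, so $\bar a$ is independent of $X$. With topics $A$, the word distribution of a document is
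$$a_1+\frac{\bar a-a_1}{1+X}.$$
With topics $A^\varepsilon$, the same formula holds with $X$ replaced by $(1+\varepsilon)X+\varepsilon$. In either model, call this variable the *effective odds*.

**(a)** The $N$-word distribution depends on the effective odds $X$ only through the first $N$ moments of $1/(1+X)$. It suffices to perturb $\nu_1$ so that $\mathbb E(G/Z)^l$ is multiplied by $(1+\varepsilon)^l$ for $l=1,\dots,N$.

With expectations taken under LDA, define
$$D_l(s)=\mathbb E\Big(\frac G{Z+s}\Big)^l-\mathbb E\Big(\frac GZ\Big)^l .$$
These functions are analytic on $(0,\infty)$, and $D_l(s)-D_l(\infty)\sim s^{-l}\,\mathbb EG^l$ as $s\to\infty$. They are therefore linearly independent on $[1,2]$.

Add to $\nu_1$ the signed measure $\mu_t$ with density $\mathbf 1_{[1,2]}\sum_lt_lD_l$. For small $t\in\mathbb R^N$, the result is a Lévy measure. The new law of $z_1$ is the old law convolved with $e^{-\mu_t(\mathbb R)}\sum_{j\ge0}\mu_t^{*j}/j!$. So the $N$ moments are smooth functions of $t$. Their Jacobian at $0$ is the Gram matrix $(\int_1^2D_lD_{l'})_{l,l'}$, which is invertible. The inverse function theorem supplies the required $t$, and $t\to0$ as $\varepsilon\to0$.

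**(c)** Now $G$ is a standard exponential variable, so $\mathbb P(X\le x)=e^{-\Psi_1(1/x)}$ for $x>0$. The function $u/(1+\varepsilon+\varepsilon u)$ is the Laplace exponent of a compound Poisson law with exponential jumps. By subordination, its composition with $\Psi_1$ is a Laplace exponent.

In the second model the effective odds are at least $\varepsilon$. For $x>\varepsilon$, substituting $u=(1+\varepsilon)/(x-\varepsilon)$ shows that their distribution function at $x$ is again $e^{-\Psi_1(1/x)}$. They thus have the law of $\max(X,\varepsilon)$, where $X$ is drawn from the first model. The two models can be coupled to agree outside an event of probability at most $e^{-\Psi_1(1/\varepsilon)}$.

As $\varepsilon\to0$, the modified exponent and its derivatives converge pointwise to those of $\Psi_1$. If $\nu_1\ne0$, Fatou's lemma shows that the $\kappa_i$ stay bounded away from zero.

**(b)** For $A^\varepsilon$, use the second model of (c) with $\Psi_1(u)=\log(1+u)$. Its effective odds have distribution function $\frac x{1+x}\mathbf 1_{x\ge\varepsilon}$. We now construct the prior for $A$.

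For $L\ge1$, choose $f(x)=q(x)/(1+x)^{2m+2}$, with $q$ a polynomial of degree less than $m$, so that
$$\int_0^\infty x^{j+1}\big(f(x)+\mathbf 1_{x<1/L}\big)\,dx=0\qquad(0\le j<m).\tag{14}$$
The matrix of this linear system is a positive definite Gram matrix that does not depend on $L$. So $q$ exists, and $q\to0$ as $L\to\infty$.

In the variable $y=x/(1+x)$, the function $f$ is a polynomial that vanishes at $y=1$. Fix $L=L(m)$ so large that $|f|\le1/2$ on the complex disc $|y|\le4$. Then $\log(1+f)=\sum_{j\ge0}c_jy^j$, with $|c_j|\le4^{-j}$ and $\sum_jc_j=0$.

Let $b=L\varepsilon\le1/4$, and let $g_j$ be the Gamma density with shape $j$ and scale $b$. Give $z_1$ the Lévy density $e^{-s}/s+\sum_{j\ge1}c_jg_j(s)$. This lies between $\frac12$ and $\frac32$ times $e^{-s}/s$, because
$$\sum_{j\ge1}|c_j|g_j(s)\le\frac{e^{-3s/(4b)}}{4b}\le\frac{e^{-s}}{2s}.$$
So the $\kappa_i$ are bounded below, uniformly in $m$ and $\varepsilon$. In both models $\Psi(u)\ge\log(1+u)$ and $\Psi_i(u)\le\frac32\log(1+u)$. The facet mass argument for Corollary 1 then gives the stated bound on $\rho$.

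The Laplace transform of $g_j$ is $(1+bu)^{-j}$, so that of $z_1$ is $\big(1+f(1/(bu))\big)/(1+u)$. The odds therefore have distribution function $\frac x{1+x}\big(1+f(x/b)\big)$.

Fix a set of $N$-word documents, and let $F(x)$ be its probability given effective odds $x$. As a function of $x/(1+x)$, this is a Bernstein polynomial of degree $N$ with coefficients in $[0,1]$. Its $j$-th derivative in that variable is at most $(2N)^j$ in absolute value. Hence $F_1(x)=F'(x)/(1+x)$ satisfies $|F_1^{(m)}|=O_m(N^{m+1})$ on $[0,\infty)$. After integration by parts, the two probabilities of the set differ by
$$\Big|\int_0^\infty x\big(f(x/b)+\mathbf 1_{x<\varepsilon}\big)F_1(x)\,dx\Big| .$$
By (14), we may subtract from $F_1$ its Taylor polynomial of degree $m-1$ at $0$. Since $\int_0^\infty x^{m+1}|f(x)|\,dx<\infty$, what remains is $O_m(N^{m+1}\varepsilon^{m+2})$. This proves the bound when $N\varepsilon\le1$. Otherwise the bound is trivial. ∎
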